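# Entry as Feedback: Optimal Regret for Multi-Armed Bandits with Sequential Endogenous Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

In the bandit model of Ghosh and Hummel, each arm is a contribution whose author chooses its quality at a cost and is paid only in attention. They left open what happens when authors arrive one at a time and can read earlier contributions. We answer this question when there is one potential author per viewer, there are finitely many cost types, and the site commits to a display rule that may leave periods blank.

Let $\Delta(B)$ be the distance from the maximum quality $\gamma$ to the best quality that some type can produce at cost $B$. With $T$ viewers, no mechanism has regret below $T\Delta(T+1)$. We give a mechanism that knows only $T$ and uses neither money nor messages. If authors can judge earlier contributions to within $\eta$, then for large $T$ its regret in every equilibrium is at most $T\Delta((1-o(1))T)+32\eta T+O(\ln^6T)$. It learns qualities from later authors' decisions to enter.

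For $\gamma<1$ and costs of order $(\gamma-q)^{-\alpha}$, a second mechanism and a lower bound give the optimal regret up to logarithmic factors for every $\eta$, in the worst case over judgments of that accuracy. At $\alpha=1$, symmetric simultaneous entry forces regret $\Omega(\sqrt T)$. The optimal sequential regret is $\tilde\Theta(T^{1/4})$ if authors cannot judge quality, and is bounded if they judge it exactly.

## 1 Introduction

Someone about to answer a question online usually reads the existing answers first. If one is excellent she moves on, and if all are weak she may write her own. Her decision therefore carries information that the site would otherwise have to collect from votes. It also affects earlier authors, who know that a weak answer invites competition. How much can a site gain from this?

Ghosh and Hummel [4] modeled user-generated content as a multi-armed bandit with *endogenous* arms. Agents decide whether to contribute and at what quality, and they value being displayed. Regret is measured against the maximum possible quality. When agents move simultaneously, UCB on a random subset of the contributions has regret $o(T)$ in every symmetric equilibrium. Their paper poses the sequential version, in which agents first view the existing contributions, as an open problem.

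Two things limit quality in this setting. The first is the *budget*: nobody spends more on a contribution than $T$ views are worth. The second is *statistical*: an agent will not pay for an improvement that the site cannot detect. The budget binds even a site that observes all costs and qualities. We show that sequential arrival weakens the statistical limit, and removes it when agents read accurately enough.

**Our contributions.** We keep the finite type space and the attention payoffs of [4]. One agent arrives with each viewer, and she can locate the quality of each earlier contribution in an interval of length $\eta$. The site sees only entries and votes.

Our main result (Theorem 4.2) is a mechanism $\mathcal M_{\rm CH}$ whose regret in every equilibrium, for large $T$, is at most
$$T\Delta\!\left(T-\frac{2T}{\ln T}\right)+32\eta T+7\ln^6T .$$
The first term is the budget limit for a slightly smaller budget. The mechanism does not know the costs, the type distribution, $\gamma$ or $\eta$, and the costs need not be convex or smooth. It measures a contribution by finding the lowest price, in attention, at which a newcomer will enter when her reward depends on that contribution. It then exposes the first author to challenges, which she can deter only by spending almost the whole budget.

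When $\gamma<1$ and costs have order $(\gamma-q)^{-\alpha}$, we determine the value of reading at every accuracy (Theorem 4.3). Up to logarithmic factors, one plus the optimal regret, in the worst case over judgments of accuracy $\eta$, is
$$1+T^{1-1/\alpha}+\min\left\{\eta T,\;T^{1-\frac{3}{2\alpha+2}}\right\}.$$
For every $\alpha<2$ this is polynomially below the $\Omega(\sqrt T)$ forced by symmetric simultaneous entry. For $\eta=0$ and exact best responses, a further mechanism with one tuning constant removes the logarithms (Theorem 4.4). At $\alpha=1$ and $\gamma<1$ the results are as follows.

| Setting | Optimal regret |
|---|---|
| Simultaneous, symmetric | $\Omega(\sqrt T)$ |
| Sequential, agents see only entries and votes | $\tilde\Theta(T^{1/4})$ |
| Sequential, worst case at accuracy $\eta$ | $\tilde\Theta(1+\min\{\eta T,T^{1/4}\})$ |
| Sequential, exact judgments and best responses | $\Theta(1)$ |

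**Related work.** The closest model with sequential arrivals is that of Liu and Ho [9]. In their main model, an agent of given quality decides whether to post, and regret is measured against the best available arms. Hu et al. [5] study producers who create new content in every round, and obtain effort through punishment thresholds tuned to the costs. Nguyen [12] relates an entrant's effort to the slope of her probability of passing a vote-based test, and supplements this incentive with cash. In [2, 3], a fixed set of arms strategically alters its rewards. To our knowledge, no earlier work gives matching regret bounds for the sequential problem of [4].

Several of our ideas come from economics. That potential entry disciplines an incumbent is the theme of contestable markets [1], and protecting a first mover by a head start appears in sequential all-pay auctions [13]. Ma [10] and Moore and Repullo [11] extract information that agents share, but the designer lacks, through challenges that do not occur in equilibrium. Their mechanisms use messages and are designed for a known environment. Here agents can only contribute or stay out, costs are unknown, and paying an informant uses up viewers and adds to the regret. We also use search by posted prices [6] and rewards for relative performance [8].

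## 2 Model and Preliminaries

**Content.** There are $T$ periods with one viewer each. A displayed contribution of quality $q\in[0,\gamma)$, where $\gamma\le1$, receives a positive vote with probability $q$, independently across displays.

**Contributors.** Agent $t$ arrives at the start of period $t$. Her private type $\tau$ is drawn independently from a distribution $\rho$ on a finite set, with $\rho_0=\min_\tau\rho_\tau>0$. She either stays out and receives $0$, or contributes with a quality $q$ of her choice. In that case her payoff is her expected number of displays minus $c_\tau(q)$.

Each $c_\tau$ is continuous and strictly increasing, with $c_\tau(0)>0$ and $c_\tau(q)\to\infty$ as $q\to\gamma$. Write
$$c_*=\min_\tau c_\tau,\qquad c_0=c_*(0),\qquad \Delta(B)=\gamma-c_*^{-1}(B).$$
Costs have *exponent* $\alpha>0$ if there are constants $0<a\le A$ such that $a(\gamma-q)^{-\alpha}\le c_\tau(q)\le A(\gamma-q)^{-\alpha}$ for all $\tau$ and $q$. We assume this only where stated.

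**Perception.** An arriving agent sees the *public history* of entries, displays and votes. For each earlier contribution $i$ she also privately observes an interval containing $q_i$. Given the qualities, these intervals are drawn independently, each from a distribution that depends on $q_i$. Perception is *$\eta$-accurate* if all intervals have length at most $\eta$. Here $\eta\in[0,1]$ may depend on $T$.

One example is *grid perception*, in which the agent learns which cell $[\gamma-j\eta,\gamma-(j-1)\eta)$ contains $q_i$. For $\eta=1$ this tells her nothing. The case $\eta=0$ is *exact perception*.

**Mechanism.** In each period, after the arriving agent has moved, a mechanism displays one existing contribution or leaves the period blank. It may randomize, and it observes only the public history. It is announced in advance. The agents know the costs, $\rho$, $\gamma$ and the perception rule.

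**Solution Concept.** An *equilibrium* consists of strategies and beliefs with two properties.

1. At every information set, the agent's belief about earlier play is compatible with what she observes. Almost surely under the strategy profile, it is the conditional distribution given her observations.
2. Every action she may take is within $\epsilon=T^{-2}$ of optimal, given her belief and the later agents' strategies.

An equilibrium is *exact* if the second property holds with no slack. Every perfect Bayesian equilibrium is exact. Allowing slack enlarges the set of equilibria that our bounds cover, and it simplifies existence.

**Equilibrium Regret.** As in [4], the *strong regret* is $R(T)=\gamma T-E[\sum_t q_{(t)}]$, where $q_{(t)}$ is the quality displayed in period $t$. A blank period counts as quality $0$.

### 2.1 Preliminaries

Implied constants, and the meaning of "large $T$", depend on the costs, $\rho$ and $\gamma$. They do not depend on $\eta$, the perception rule or the equilibrium. The notation $\tilde O$ hides powers of $\ln T$.

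An agent receives at most $T$ displays and can always stay out, so every contribution satisfies $c_*(q)\le T+1$. Every equilibrium of every mechanism therefore obeys the *budget bound*
$$R(T)\ge T\Delta(T+1). \tag{1}$$
This would hold even if the mechanism observed types and qualities. For costs with exponent $\alpha$, the right side is $\Theta(T^{1-1/\alpha})$. The remaining proofs are in the appendix.

## 3 Learning from Votes Alone

We start with a baseline for the simultaneous model of [4]. It follows from a Cramér–Rao argument, and it holds even if blank periods are allowed.

**Proposition 3.1.** *Let $\gamma<1$, let costs have exponent $\alpha$, and let $T$ agents move simultaneously. Every symmetric Bayes–Nash equilibrium of every mechanism that treats agents symmetrically has $R(T)=\Omega(\sqrt T)$.*

Free entry drives each agent's attention down to roughly her cost, while votes allow her attention to change by a constant factor only over a quality range of order $T^{-1/2}$. Arrival times let the site break the symmetry and close entry. A weaker statistical limit survives when agents read coarsely.

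**Theorem 3.2.** *Let $\gamma<1$ and let costs have exponent $\alpha$. Under grid perception of accuracy $\eta>0$, every equilibrium of every mechanism has*
$$R(T)=\Omega\left(\min\left\{\eta T,\;T^{1-\frac3{2\alpha+2}}\right\}\right).$$

To match the second term without knowing $\gamma$, we let each author's votes set the standard for the next author.

We need a schedule $n_1,\dots,n_m$ with sum $\lfloor T/2\rfloor$. Take $1,2,\dots,2^{h-1},2^{h-1},\dots,2,1$, with $h$ as large as this sum permits. Write the remainder in binary, and insert its powers of two, in order, into the increasing half. The schedule begins and ends with $1$, neighboring terms differ by a factor of at most $2$, and no value occurs more than three times. Put $t_j=2(n_1+\dots+n_j)$ and
$$w_j(y)=\frac12+\frac{\operatorname{arsinh}(y\sqrt{n_j})}{2\operatorname{arsinh}\sqrt{n_j}},\qquad y\in[-1,1].$$

**Definition 3.1** ($\mathcal M_{\rm RELAY}$)**.** The mechanism runs $m$ consecutive *legs*, with $X_0=0$. If the agent arriving in the first period of leg $j$ contributes, she is displayed throughout the leg. Let $X_j$ be the fraction of positive votes among her first $n_j$ displays. The leg ends with period $t_j$ with probability $w_j(X_j-X_{j-1})$, and with period $t_j-n_j$ otherwise. If she stays out, then $X_j=0$ and the leg is blank through period $t_j$. Nothing else is displayed.

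**Theorem 3.3.** *Let costs have exponent $\alpha$. Under any perception, $\mathcal M_{\rm RELAY}$ has an exact equilibrium, and every equilibrium satisfies*
$$R(T)=\tilde O\left(1+T^{1-1/\alpha}+T^{1-\frac3{2\alpha+2}}\right).$$

## 4 Learning from Entry

By Theorem 3.2, any further polynomial gain must come from what agents perceive. We first show how to extract that information. Let $\ell=\lceil\ln T\rceil$. Throughout this section, periods with no specified display are blank, and contributions with no specified role are never displayed.

**Definition 4.1** (Appraisal)**.** To *appraise* contribution $i$, start with the price interval $[0,\ell]$ and run $2\ell$ rounds of $\ell^2$ periods each.

The price $v$ of a round is the midpoint of the current interval. The first agent to contribute during the round is its *appraiser*. Keep the lower half of the interval if the round has an appraiser, and the upper half otherwise. The *price* $p_i$ of contribution $i$ is the upper endpoint of the final interval.

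Next, with probability $1/\ell$, display $i$ once. Then select each appraiser independently with probability $v/\ell$, where $v$ is the price of her round. A selected appraiser is displayed $\ell$ times, and $\ell^2$ more times if $i$ was just displayed and received a positive vote. The whole procedure is padded to last $5\ell^3$ periods.

An appraiser's expected attention is $v(1+q_i)$, whatever she writes. The break-even price for the cheapest entrant is thus
$$\varphi(q_i)=\frac{c_0}{1+q_i}.$$
Better contributions have lower prices, so the mechanism can compare contributions without knowing $c_0$. Put $\zeta=c_0\eta+2/T$.

**Lemma 4.1.** *Let perception be $\eta$-accurate and let $T$ be large. In any equilibrium, after any earlier play, an appraisal of $i$ gives $|p_i-\varphi(q_i)|\le\zeta$ with probability at least $1-T^{-3}$.*

The appraised contribution receives only $1/\ell$ displays in expectation. This matters because the prospect of being explored is then too small to attract poor contributions.

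### 4.1 The $\mathcal M_{\rm CH}$ Mechanism

Let $P=T-6\ell^6$.

**Definition 4.2** ($\mathcal M_{\rm CH}$)**.** The challenge mechanism has four stages.

1. *Call.* Run rounds $k=1,\dots,2\ell$ of $\ell^2$ periods each, stopping as soon as someone contributes. She is the *incumbent* $I$. If she enters in round $k$, her *margin* is $\mu=2^k/T$. If nobody enters, the mechanism stops.
2. *Appraisal.* Appraise the incumbent and set the *bar* $b=p_I-\mu$.
3. *Challenges.* Offer up to $\ell^3$ successive opportunities. In each, the next arriving agent may contribute. If she does, she is appraised, and she *wins* if her price is below $b$. The stage ends at the first win.
4. *Display.* Display the winning challenger $P$ times. If there is none, display the incumbent $P+3$ times.

The first three stages take at most $5\ell^6+8\ell^3\le6\ell^6-3$ periods, so the mechanism is feasible for large $T$.

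**Theorem 4.1** (Equilibrium Existence)**.** *$\mathcal M_{\rm CH}$ has an equilibrium if perception is exact or uses finitely many intervals. In particular, it has one under grid perception.*

A weak incumbent is almost surely replaced, so entering with low quality does not pay. An incumbent who spends slightly more than a challenger could earn is safe, provided that her margin covers the appraisal error. The margin keeps doubling until someone enters, which is why the mechanism need not know $\eta$.

**Theorem 4.2.** *Under any $\eta$-accurate perception and for large $T$, every equilibrium of $\mathcal M_{\rm CH}$ satisfies*
$$R(T)\le T\Delta\!\left(T-\frac{2T}{\ln T}\right)+32\eta T+7\ln^6T .$$

Together with Section 3, this determines the optimal rate.

**Theorem 4.3.** *Let $\gamma<1$, let costs have exponent $\alpha$, and put*
$$r(T,\eta)=1+T^{1-1/\alpha}+\min\left\{\eta T,\;T^{1-\frac3{2\alpha+2}}\right\}.$$

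*(i) Use $\mathcal M_{\rm CH}$ if $\eta\le T^{-3/(2\alpha+2)}$, and $\mathcal M_{\rm RELAY}$ otherwise. Under any $\eta$-accurate perception, every equilibrium has $R(T)=\tilde O(r(T,\eta))$.*

*(ii) Under grid perception, or exact perception if $\eta=0$, every equilibrium of every mechanism has $1+R(T)=\Omega(r(T,\eta))$.*

*(iii) Suppose also that $\alpha>1$, that $c_*(q)\sim a_*(\gamma-q)^{-\alpha}$ as $q\to\gamma$, and that $\eta=o(T^{-1/\alpha})$. Then every equilibrium of $\mathcal M_{\rm CH}$ has $R(T)=(1+o(1))\,a_*^{1/\alpha}T^{1-1/\alpha}$, and no mechanism achieves a smaller leading constant.*

### 4.2 Bounded Regret with Exact Perception

When $\eta=0$, all measurement can be moved off the equilibrium path. A single *referee* compares two contributions and expresses her verdict through the quality of her own. Fix an integer $G\ge3$, and let $N=\ell^2$, $B=\lfloor T/G\rfloor$ and $Q=T-B-4N$.

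**Definition 4.3** ($\mathcal M_{\rm REF}$)**.** The first of agents $1,\dots,N$ to contribute, say $s$, is the incumbent. The first of agents $s+1,\dots,s+N$ to contribute is the challenger. From period $s+G$ on, the incumbent is displayed for as long as there is no challenger.

After a challenge, the next agent is the referee. If she stays out, the mechanism stops. Otherwise it proceeds as follows.

1. Display the referee $N$ times.
2. With probability $1/G$, make one test display. It shows the challenger if the referee's first vote was positive, and the incumbent otherwise. If the test receives a positive vote, display the referee $B$ more times.
3. If any vote in step 1 was positive, display the challenger $Q$ times.

**Theorem 4.4.** *Let perception be exact. There are constants $G_0$ and $C$ such that, for large $T$ and $G_0\le G\le\ln T$, the mechanism $\mathcal M_{\rm REF}$ has an exact equilibrium, and every exact equilibrium satisfies*
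$$R(T)\le T\Delta(T-2T/G)+CG^2 .$$
*With probability at least $1-1/T$, exactly one contribution is made, and its quality is at least $\gamma-\Delta(T-2T/G)-CG^2/T$.*

For costs with exponent $\alpha\le1$, any sufficiently large constant $G$ therefore gives bounded regret. A site that knows nothing about $G_0$ can let $G$ grow arbitrarily slowly.

Ghosh and Hummel also ask about the tradeoff between quality and participation. In any exact equilibrium, total expected cost is at most $T$. So at most $T/c_*(q)$ contributions of quality at least $q$ are made in expectation. Restarting $\mathcal M_{\rm REF}$ asymptotically attains this limit.

**Corollary 4.5.** *Let perception be exact and let $c_*(q)\sim a_*(\gamma-q)^{-\alpha}$ with $\alpha>1$. Let $W\to\infty$ with $W=o(T)$. Run a fresh copy of $\mathcal M_{\rm REF}$, with horizon $W$ and $G=\lfloor\ln W\rfloor$, in each block of $W$ periods. There is a quality $q_W$ with $c_*(q_W)\sim W$ such that every exact equilibrium yields $(1-o(1))T/c_*(q_W)$ contributions of quality at least $q_W$ in expectation.*

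## 5 Discussion

Later contributors can serve a site both as competitors and as observers. When they observe accurately, the quality it can obtain is limited essentially by the attention it has to give. Our constructions rely on commitment and risk neutrality. The guarantees are asymptotic, and we have not optimized the powers of $\ln T$.

**Richer populations.** Appraisal uses the fact that the lowest entry cost occurs with positive probability. With a continuum of types, the rate may depend on how much probability lies near that cost. Theorem 4.2 also requires bounded perception errors. We leave continuous types and unbounded errors open.

**A single mechanism.** Neither $\mathcal M_{\rm CH}$ nor $\mathcal M_{\rm RELAY}$ uses $\alpha$ or $\eta$, but the choice between them in Theorem 4.3 does. We do not know whether one mechanism attains the optimal rate for all $\alpha$ and $\eta$.

# APPENDIX

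## A Proofs

Call $\gamma-q$ the *gap* of quality $q$. For costs with exponent $\alpha$, let $\lambda=(2A/a)^{1/\alpha}$. Whenever $0<\lambda d\le\gamma$,
$$c_\tau(\gamma-\lambda d)\le\tfrac a2d^{-\alpha}\le\tfrac12c_\tau(\gamma-d). \tag{2}$$

**Proof of Proposition 3.1:** Fix an equilibrium. Let $n$ be the number of displays of an entrant with quality $q$, and let $V(q)=E[n]$. Draw her potential votes $Y_1,\dots,Y_T$ in advance, and put
$$S_k=\sum_{j\le k}\frac{Y_j-q}{q(1-q)}.$$
Conditional on all other randomness, $n$ is a bounded stopping time for these votes. Differentiating the likelihood and applying optional stopping gives $V'(q)=E[nS_T]=E[nS_n]$ and $E[S_n^2]=V(q)/(q(1-q))$. Also $E[n^2]\le TV(q)$. By Cauchy–Schwarz,
$$|V'(q)|\le\Lambda\sqrt T\,V(q)\quad\text{for } q\in[\gamma/2,\gamma),\qquad\Lambda=\sqrt{\frac2{\gamma(1-\gamma)}}.$$

Let $u_\tau\ge0$ be the equilibrium payoff of type $\tau$. The $T$ agents share at most $T$ displays, so symmetry gives $\sum_\tau\rho_\tau u_\tau\le1$. Hence $u_\tau\le1/\rho_0$.

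Suppose that $q=\gamma-d$ is a best response for type $\tau$ and that $d\le\ln(4/3)/(\Lambda\lambda\sqrt T)$. For large $T$, the derivative bound gives $V(\gamma-\lambda d)\ge\frac34V(q)$. By (2), choosing $\gamma-\lambda d$ pays at least
$$\tfrac34\big(c_\tau(q)+u_\tau\big)-\tfrac12c_\tau(q)=u_\tau+\tfrac14\big(c_\tau(q)-u_\tau\big).$$
This exceeds $u_\tau$ for large $T$, since $c_\tau(q)\ge ad^{-\alpha}>1/\rho_0$. So almost surely every contribution has gap $\Omega(T^{-1/2})$. ∎

**Proof of Theorem 3.2:** Suppose that an agent chooses $q=\gamma-d$ with $\lambda d\le\min\{\eta,\gamma/2\}$, and let $q'=\gamma-\lambda d$. Both qualities lie in the top cell of the grid. Switching to $q'$ therefore affects later play only through her votes.

The relative entropy between the two laws of a single vote is at most $(q-q')^2/(q'(1-q'))$. By Pinsker's inequality, the two laws of her $T$ potential votes are within total variation distance $\lambda d\sqrt{T/(\gamma(1-\gamma))}$. Under any belief, switching loses at most $T$ times this amount in expected attention. By (2), it saves at least $\frac a2d^{-\alpha}$ in cost. Thus
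$$\frac a2d^{-\alpha}\le\frac{\lambda d\,T^{3/2}}{\sqrt{\gamma(1-\gamma)}}+\epsilon .$$
For large $T$ we have $\epsilon\le\frac a4\le\frac a4d^{-\alpha}$, and so $d=\Omega(T^{-3/(2\alpha+2)})$.

Every other contribution has gap greater than $\min\{\eta,\gamma/2\}/\lambda=\Omega(\eta)$. Summing over the $T$ periods proves the bound. ∎

**Proof of Theorem 3.3:** Consider the agent who is offered leg $j$. Write $n=n_j$, $w=w_j$ and $x=X_{j-1}$, which she observes. Her payoff from quality $q$ is
$$n'+ng(q)-c_\tau(q),\qquad g(q)=E\big[w(\mathrm{Bin}(n,q)/n-x)\big],$$
where $n'\ge n$ is fixed by the public history. This payoff does not depend on her beliefs or on later agents, and it attains its maximum. Hence an exact equilibrium exists. In every equilibrium she enters if $n>n_0:=A\gamma^{-\alpha}+1$.

Since $2\operatorname{arsinh}\sqrt n\le\ln(9n)$, we have $w'(y)\ge1/\big(\ln(9n)(|y|+n^{-1/2})\big)$. Let $Y\sim\mathrm{Bin}(n-1,q)$, let $U$ be independent and uniform on $[0,1]$, and put $\xi=(Y+U)/n$. Then
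$$g'(q)=nE\left[w\left(\tfrac{Y+1}n-x\right)-w\left(\tfrac Yn-x\right)\right]=E[w'(\xi-x)].$$
Also $E|\xi-q|\le\frac1{2\sqrt n}+\frac1{2n}\le n^{-1/2}$. Jensen's inequality gives
$$g'(q)\ge\frac1{\ln(9n)\,(|q-x|+2n^{-1/2})}.$$

Suppose she chooses gap $d$. Halving it costs at most $A2^\alpha d^{-\alpha}$, and it raises her payoff by at most $\epsilon\le d^{-\alpha}$. Therefore
$$\frac{nd/2}{\ln(9n)\,(d+|\gamma-x|+2n^{-1/2})}\le(A2^\alpha+1)d^{-\alpha}.$$

Let $\bar d_j$ be the expected gap in leg $j$, counting a blank leg as gap $\gamma$. Put $s(n)=\ln(9n)/n$ and $C_1=2(A2^\alpha+1)$. If $n_j>n_0$, then $j\ge2$ and $n_{j-1}\ge n_j/2$, so $E|\gamma-X_{j-1}|\le\bar d_{j-1}+n_j^{-1/2}$. Rearranging the last display, taking expectations and applying Jensen's inequality gives
$$\bar d_j^{\,\alpha+1}\le C_1s(n_j)\big(\bar d_j+\bar d_{j-1}+3n_j^{-1/2}\big).$$

Define the decreasing function $f(n)=\max\{s(n)^{1/\alpha},(s(n)/\sqrt n)^{1/(\alpha+1)}\}$, and let $z_j=\bar d_j/f(n_j)$. Both $s(n)f(n)$ and $s(n)/\sqrt n$ are at most $f(n)^{\alpha+1}$. Also $f(n_{j-1})\le4^{1/\alpha}f(n_j)$. Thus
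$$z_j^{\alpha+1}\le C_1\big(z_j+4^{1/\alpha}z_{j-1}+3\big)\qquad\text{if } n_j>n_0,$$
while $z_j\le1/f(n_0)$ otherwise. Applying this at an index that maximizes $z_j$ shows that $\max_jz_j=O(1)$.

Leg $j$ lasts at most $4n_j$ periods, and at most two periods follow the last leg. Hence
$$R(T)\le2+\sum_j4n_j\bar d_j=O\Big(1+\sum_{2^i\le T}2^if(2^i)\Big),$$
which is the stated bound. ∎

**Proof of Lemma 4.1:** Consider an agent who arrives in a round with price $v$ that has no appraiser yet. Let $\hat q$ be her expectation of $q_i$. Her belief is concentrated on an interval of length at most $\eta$ that contains $q_i$, so $|\varphi(\hat q)-\varphi(q_i)|\le c_0\eta$. Her payoff from entering is at most
$$v(1+\hat q)-c_0=(1+\hat q)\big(v-\varphi(\hat q)\big).$$
A type with $c_\tau(0)=c_0$ attains this by choosing quality $0$.

If $v<\varphi(q_i)-c_0\eta-\epsilon$, nobody enters. If $v>\varphi(q_i)+c_0\eta+\epsilon$, that type enters, so the round has an appraiser except with probability $(1-\rho_0)^{\ell^2}$. Over all rounds, the failure probability is at most $2\ell e^{-\rho_0\ell^2}\le T^{-3}$.

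For large $T$ we have $\varphi(q_i)\in[0,\ell]$. If no failure occurs, the upper endpoint therefore stays at least $\varphi(q_i)-c_0\eta-\epsilon$, and the lower endpoint stays at most $\varphi(q_i)+c_0\eta+\epsilon$. The final interval has length $\ell4^{-\ell}\le1/T$, which proves the claim. ∎

**Proof of Theorem 4.1:** Let $\delta=T^{-4}/3$. Suppose first that there are finitely many intervals. Partition $[0,\gamma)$ into finitely many classes, one of which is $\{0\}$, so that within each class:

- the qualities differ by at most $\delta$;
- for each $\tau$, the values $\min\{c_\tau(q),T+2\}$ differ by at most $\delta$;
- the laws of the perceived interval have the same support and are within total variation distance $\delta$.

Restrict the agents to one representative of each class. The result is a finite game with perfect recall, and every such game has a sequential equilibrium [7]. The possible observations are the same as in the original game, so this specifies strategies and beliefs at all its information sets.

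A quality with $c_\tau(q)\ge T+1$ is worse than staying out. Replacing any other quality by its representative changes the cost by at most $\delta$. It changes the laws of at most $T$ votes and $T$ perceived intervals, each by at most $\delta$, so it changes expected attention by at most $2T^2\delta$. No deviation gains more than $(2T^2+1)\delta\le\epsilon$.

Under exact perception, restrict qualities to multiples of $\delta$ and solve the finite game by backward induction. In the original game, let agents round observed qualities down and follow this solution. Rounding all qualities down changes expected attention by at most $T^2\delta$ and does not increase costs. No deviation gains more than $2T^2\delta\le\epsilon$. ∎

**Proof of Theorem 4.2:** Fix an equilibrium, and let
$$x^-=c_*^{-1}(T-2T/\ln T),\qquad x^+=c_*^{-1}(P+1).$$
Call an appraisal *accurate* if the conclusion of Lemma 4.1 holds. The lemma applies after any earlier play, so it applies under any agent's belief and after any deviation.

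*Step 1: every challenger's quality $q$ satisfies $\varphi(q)<b+\zeta$ and $q<x^+$.*

If $\varphi(q)\ge b+\zeta$, she wins only when her appraisal is inaccurate. Her payoff is then at most $1/\ell+T^{-2}-c_0<-\epsilon$. If $q\ge x^+$, her payoff is at most $1/\ell+P-(P+1)<-\epsilon$. Both choices are ruled out at every information set. Since $\varphi$ is decreasing, nobody challenges when $b\le\varphi(x^+)-\zeta$.

*Step 2: with probability at least $1-T^{-3}$, there is an incumbent with margin at most $4\zeta$.*

Let $k$ be the least integer with $2^k/T\ge2\zeta$. Since $2/T\le\zeta\le c_0+2/T$, we have $2\le k\le2\ell$ for large $T$, and $2^k/T<4\zeta$.

Suppose that an agent with $c_\tau(x^+)=P+1$ arrives in round $k$ while the call is open. If she chooses $x^+$ and her appraisal is accurate, then $b\le\varphi(x^+)-\zeta$, and by Step 1 she is not challenged. This choice pays at least $(1-T^{-3})(P+3)-(P+1)>1$, so she does not stay out. The call therefore outlasts round $k$ with probability at most $(1-\rho_0)^{\ell^2}\le T^{-3}$.

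*Step 3: the probability that $b>\varphi(x^-)+\zeta$ and no challenger wins is at most $T^{-3}$.*

Suppose that an agent with $c_\tau(x^-)=T-2T/\ln T$ has an opportunity against such a bar. Quality $x^-$ wins whenever its appraisal is accurate, so it pays at least
$$(1-T^{-3})P-T+\frac{2T}{\ln T}\ge\frac{2T}{\ln T}-6\ell^6-1 .$$
An action that she believes to win with probability $\omega$ pays at most $1+\omega T$. For large $T$, every action she may take thus has $\omega\ge1/\ell$.

The bar is determined by the public history, her type is independent of that history, and beliefs on the equilibrium path are conditional distributions. So, given any positive-probability public history that leads to an opportunity against such a bar, the opportunity ends in a win with probability at least $\rho_0/\ell$. All $\ell^3$ opportunities fail with probability at most $e^{-\rho_0\ell^2}\le T^{-3}$.

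*Step 4: weak incumbents almost never enter.*

Let $F$ be the event that there is an incumbent with margin at most $4\zeta$ and with $\varphi(q_I)>\varphi(x^-)+6\zeta$. If $F$ occurs and her appraisal is accurate, then
$$b\ge\varphi(q_I)-5\zeta>\varphi(x^-)+\zeta .$$
By Lemma 4.1 and Step 3, the probability that $F$ occurs and she is displayed in stage 4 is at most $2T^{-3}$. Her realized payoff $u_I$ therefore satisfies
$$E[u_I\mathbf 1_F]\le(1/\ell-c_0)\Pr(F)+2T^{-2}.$$
For each agent, the event that she is the incumbent and $F$ occurs is determined by her own observations and action. She could have stayed out, so summing over agents gives $E[u_I\mathbf 1_F]\ge-\epsilon\Pr(F)$. For large $T$ we conclude that $\Pr(F)\le4T^{-2}/c_0$.

*Step 5: the regret.*

Except with probability $O(T^{-2})$, there is an incumbent, her appraisal is accurate, and $\varphi(q_I)\le\varphi(x^-)+6\zeta$. In that case Step 1 shows that any winning challenger has
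$$\varphi(q)<b+\zeta\le\varphi(q_I)+2\zeta\le\varphi(x^-)+8\zeta .$$
Since $\varphi'\le-c_0/4$ on $[0,1]$, the contribution displayed in stage 4 has quality at least
$$x^--\frac{32\zeta}{c_0}=x^--32\eta-\frac{64}{c_0T}.$$
It is displayed at least $T-6\ell^6$ times. Hence $R(T)\le T(\gamma-x^-)+32\eta T+6\ell^6+O(1)$, which proves the theorem for large $T$. ∎

**Proof of Theorem 4.3:** Costs with exponent $\alpha$ give $\Delta(y)=\Theta(y^{-1/\alpha})$. Part (i) then follows from Theorems 3.3 and 4.2, and part (ii) from (1) and Theorem 3.2. In part (iii), $\Delta(y)\sim(a_*/y)^{1/\alpha}$ and $\eta T+\ln^6T=o(T^{1-1/\alpha})$, so (1) and Theorem 4.2 agree to first order. ∎

**Proof of Theorem 4.4:** We work backward through the three roles.

*The referee.* Let $d$ be the challenger's quality minus the incumbent's quality $q_I$. A referee who chooses quality $y$ receives
$$N+\frac BG(q_I+dy)-c_\tau(y).$$
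She enters, because $N>c_\tau(0)$ for large $T$. Her set of maximizers is nonempty and compact, and it equals $\{0\}$ when $d\le0$.

If $y$ is optimal at $d$ and $y'$ is optimal at $d'>d$, adding the two optimality inequalities gives $y'\ge y$. Limits of maximizers are maximizers. The largest maximizer $y_\tau(d)$ is therefore nondecreasing and right-continuous. So is
$$H(d)=\sum_\tau\rho_\tau\left[\frac{y_\tau(d)}G+Q\big(1-(1-y_\tau(d))^N\big)\right].$$
We have $H\le Q+1$, and $H(d)=0$ for $d\le0$. However referees break ties, the challenger's expected attention is at most $H(d)$, and is at least $H(d')$ for every $d'<d$.

Let $\bar c=\max_\tau c_\tau(\gamma/2)$ and $\nu=4\bar cG/(\gamma B)=O(G^2/T)$. At $d=\nu$, the choice $y=\gamma/2$ is strictly better than every $y\le\gamma/4$. Thus $H(\nu)\ge Q(1-(1-\gamma/4)^N)>Q-1$ for large $T$.

*The challenger.* Define
$$U(q)=\max_{q'\in[0,\gamma)}\{H(q'-q)-c_*(q')\},\qquad\bar q=\sup\{q:U(q)>0\}.$$
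The maximum exists because $H$ is bounded and upper semicontinuous and $c_*$ tends to infinity. The function $U$ is nonincreasing.

Taking $q'=c_*^{-1}(Q-1)$, which exceeds $\nu$ for large $T$, shows that $U(q'-\nu)>0$. On the other hand, $U(q)>0$ requires some $q'>q$ with $c_*(q')<Q+1$. Hence
$$c_*^{-1}(Q-1)-\nu\le\bar q\le c_*^{-1}(Q+1). \tag{3}$$

There are three cases for the incumbent's quality $q$.

- If $q<\bar q$, then $U(q)>0$. Some type earns a strictly positive payoff by choosing slightly more than the maximizing $q'$. That type challenges whenever she can.
- If $q>\bar q$, then $U(q)<0$, so nobody challenges. Indeed, if $U(q)\ge0$, the maximizer satisfies $q'>q$. Lowering $q$ and $q'$ by the same small amount preserves $H$ and strictly reduces the cost, contradicting the definition of $\bar q$.
- Finally, $U(\bar q)\le0$. Otherwise, raising both qualities by the same small amount would contradict the definition of $\bar q$.

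*The incumbent.* With quality below $\bar q$, her expected attention is at most
$$\sum_{j\ge G}(1-\rho_0)^j+T(1-\rho_0)^N+\frac1G .$$
This is less than $c_0$ when $G\ge G_0$ and $T$ is large, so no such quality is chosen.

With any quality above $\bar q$, agent $s$ receives exactly $D_s=T-s-G+1>Q+1$ displays. No such quality is optimal, since she could lower it slightly. An incumbent therefore chooses $\bar q$. By comparison with qualities just above $\bar q$, her payoff is at least $D_s-c_\tau(\bar q)$. A challenge would leave her at most $N+1<D_s$ displays, so she is challenged with probability zero.

By (3), a type with $c_\tau(\bar q)=c_*(\bar q)$ earns a strictly positive payoff just above $\bar q$. She enters whenever the position of incumbent is open. So there is an incumbent except with probability $(1-\rho_0)^N\le1/T$, she is the only contributor, and
$$R(T)\le T(\gamma-\bar q)+\frac1{\rho_0}+G+1 .$$
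For large $T$ we have $Q-1\ge T-2T/G$, and (3) gives both stated bounds.

*Existence.* Let referees choose $y_\tau(d)$. Let a potential challenger choose the largest maximizer of $H(q'-q_I)-c_\tau(q')$ if the maximum is positive, and stay out otherwise. Let a potential incumbent $s$ choose $\bar q$ if $D_s>c_\tau(\bar q)$, and stay out otherwise. All other agents stay out. Since $U(\bar q)\le0$, quality $\bar q$ is never challenged, and the calculations above show that every prescribed action is optimal. ∎

**Proof of Corollary 4.5:** An agent's payoff depends only on play in her own block. After any history, an exact equilibrium therefore induces an exact equilibrium of the next block. Let
$$q_W=\gamma-\Delta(W-2W/G)-CG^2/W .$$
By Theorem 4.4, each of the $\lfloor T/W\rfloor$ blocks yields a contribution of quality at least $q_W$ with probability at least $1-1/W$. Since $\alpha>1$, we have $G^2/W=o(W^{-1/\alpha})$. Hence $\gamma-q_W\sim(a_*/W)^{1/\alpha}$ and $c_*(q_W)\sim W$, which proves the claim. ∎
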